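\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cmll}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\MALL}{\ensuremath{\mathsf{MALL}}\xspace}
\newcommand{\IMALL}{\ensuremath{\mathsf{IMALL}}\xspace}
\newcommand{\ILL}{\ensuremath{\mathsf{ILL}}\xspace}
\newcommand{\MILL}{\ensuremath{\mathsf{MILL}}\xspace}
\newcommand{\PCMILL}{\ensuremath{\mathsf{PCMILL}}\xspace}
\newcommand{\RSBIAT}{\ensuremath{\mathsf{RSBIAT}}\xspace}
\newcommand{\SRSBIAT}{\ensuremath{\mathsf{SRSBIAT}}\xspace}
\newcommand{\biat}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lol}{\multimap}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\st}[1]{\mathit{#1}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\rk}{\operatorname{rk}}
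\newcommand{\Refine}{\mathsf{Refine}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Reusable tools in variants of Linear Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tool takes part in a process and is handed back at the end. In Linear
Logic, a formula $T$ is a tool for turning $A$ into $B$ when
$T\otimes A\vdash T\otimes B$. It can then be used any number of times
without contraction. We study when some tool exists. For classical
multiplicative-additive Linear Logic without additive units, we prove
that a tool exists if and only if $A$ is worth at least as much as $B$
under every real-valued additive price that respects provability.
Equivalently, many copies of $A$ can be turned into as many copies of
$B$ with arbitrarily little outside help per copy. We show that the
existence of a tool in this logic is decidable and 3EXPTIME-complete.
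These results persist when a minimal non-normal modality is added. We
then show that the same question is undecidable in the intuitionistic
version of the logic, and in Porello and Troquard's modal logics of
agency and artefacts.
\end{abstract}

\section{Introduction}

In Linear Logic~\cite{Girard}, a hypothesis is used once and is then
gone. This suits many resources, but it does not suit tools. A
screwdriver is needed to tighten a screw, and it is still there
afterwards.

Porello and Troquard~\cite{PT} meet this difficulty when they apply
their non-normal modal extensions of intuitionistic Linear Logic to
artefacts. They consider two remedies. The first is a contraction rule
for the modality of an artefact. They set it aside, in part because
proof search gets out of control. The second is a \emph{warranty}, a
formula that offers at most $n$ uses for a number $n$ fixed in advance.
Their discussion leaves a question. Is there an account of unlimited
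reuse that needs no contraction, has a natural semantics, and can be
decided?

\medskip
We take reuse literally. A formula $T$ is a \emph{tool} for turning $A$
into $B$ when
\[T\otimes A\vdash T\otimes B.\]
The tool is returned, so $T\otimes A^n\vdash T\otimes B^n$ for every
$n$, where $A^n$ is the tensor of $n$ copies of $A$. Checking a given
tool is ordinary proof search. A designer faces a harder question,
namely whether \emph{any} tool will do. We write $A\leadsto B$ when one
does. The subformula property gives no bound on $T$, and quantifying
over formulas makes Linear Logic undecidable in general, even without
exponentials~\cite{Lafont}.

Let \MALL be classical multiplicative-additive Linear Logic without
additive units. A \emph{price} is a real-valued function $v$ on formulas
such that $v(X\otimes Y)=v(X)+v(Y)$, and $v(X)\geq v(Y)$ whenever
$X\vdash Y$. We prove the following.
\begin{itemize}
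\item In \MALL, $A\leadsto B$ iff $v(A)\geq v(B)$ for every price $v$.
  This holds iff there are provable sequents
  $X\otimes A^n\vdash Y\otimes B^n$ in which the size of $X$ and $Y$ is
  an arbitrarily small fraction of $n$ (Theorem~\ref{thm:main}). On the
  products of finitely many given formulas, $\leadsto$ is defined by
  finitely many linear inequalities (Corollary~\ref{cor:poly}).
\item In \MALL, deciding whether $A\leadsto B$ is 3EXPTIME-complete
  (Theorems~\ref{thm:upper} and~\ref{thm:lower}). By comparison,
  provability is PSPACE-complete~\cite{LMSS}, and it is undecidable
  whether $A^n\vdash B^n$ for some $n\geq1$
  (Proposition~\ref{prop:batch}).
\item In the intuitionistic version of \MALL, with or without $\oplus$,
  the existence of a tool is undecidable. The same holds in the four
  modal logics of~\cite{PT} (Theorem~\ref{thm:undec}).
\end{itemize}
The classical logic proves the same intuitionistic sequents as the
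intuitionistic one~\cite{Schellinx}. So the difference between the last
two results comes only from the formulas that may serve as tools.

\medskip
In general theories of resources our tools are called \emph{catalysts}.
They are well known in quantum information~\cite{JP}, and they were
studied abstractly by Coecke, Fritz and Spekkens~\cite{CFS}. The closest
work is that of Fritz~\cite{Fritz}, who also points out that the
catalysts of everyday life are tools. He works with arbitrary ordered
commutative monoids, and shows by a Hahn--Banach argument that
real-valued prices characterise an approximate form of convertibility.
One step of Theorem~\ref{thm:main} is an argument of this kind. In
general, prices do not guarantee an exact catalyst, as the lexicographic
order on $\mathbb{Z}^2$ shows. That they do so in \MALL rests on a
finiteness property of cut-free proofs.

When $A$ only describes transitions of a Petri net, asking for a tool
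amounts to asking for a transition invariant. With choices for an
opponent, the question is close to the bounding games of Jurdzi\'nski,
Lazi\'c and Schmitz~\cite{JLS}. Those games have finitely many moves.
With arbitrary formulas a move may require a side proof of any size, and
this is the main obstacle below. Gil-F\'erez, Lauridsen and
Metcalfe~\cite{GLM} study the axiom $(T\lol T)\lol\one$. That axiom
changes the logic, since it makes tools available inside every side
proof. We leave the logic as it is.

\medskip\noindent\textbf{Outline.}~
Section~\ref{sec:tools} introduces tools and the ordered group that they
determine. Section~\ref{sec:tariffs} defines tariffs, which are finite
certificates that no tool exists, and shows that they are sound.
Section~\ref{sec:cones} shows that they are complete, and
Section~\ref{sec:dec} derives a decision procedure.
Section~\ref{sec:programs} sets up the encodings and models for our
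lower bounds. Section~\ref{sec:hard} proves hardness in the classical
case. Section~\ref{sec:app} returns to the intuitionistic logics of
artefacts.

\section{\MALL and tools}
\label{sec:tools}

The formulas of \MALL are given by
\[A ::= p \mid p^\perp \mid \one \mid \bot \mid A\otimes A \mid
A\parr A \mid A\with A \mid A\oplus A\]
where $p$ is an atom. Negation extends to all formulas by the De Morgan
laws, and $A\lol B$ stands for $A^\perp\parr B$. As in~\cite{PT}, there
are no additive units. This matters here, since $\mathbf{0}$ would be a
tool for everything.

We keep all formulas on the left of the turnstile, where they are read
as resources. A finite multiset $\Gamma$ is \emph{refutable} if
$\Gamma\vdash$ is derivable by the rules of Table~\ref{tab:mall}. We
write $\Gamma\vdash B$ when $\Gamma,B^\perp$ is refutable. The cut rule
is admissible~\cite{Girard}.

\begin{table}[h]
\[
\frac{}{p,p^\perp\vdash}\qquad
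\frac{}{\bot\vdash}\qquad
\frac{\Gamma\vdash}{\Gamma,\one\vdash}\qquad
\frac{\Gamma,X,Y\vdash}{\Gamma,X\otimes Y\vdash}
\]
\[
\frac{\Gamma_1,X\vdash\quad\Gamma_2,Y\vdash}{\Gamma_1,\Gamma_2,X\parr Y\vdash}\qquad
\frac{\Gamma,X_i\vdash}{\Gamma,X_1\with X_2\vdash}\qquad
\frac{\Gamma,X\vdash\quad\Gamma,Y\vdash}{\Gamma,X\oplus Y\vdash}
\]
\caption{Sequent calculus \MALL}\label{tab:mall}
\end{table}

\noindent\textbf{Notations.}~
Following~\cite{PT}, \ILL is intuitionistic Linear Logic with
$\one,\otimes,\with,\lol$, and $\Gamma^*$ is the tensor of the members
of $\Gamma$, with $\emptyset^*=\one$. We write \IMALL for \ILL with
$\oplus$. The size $|A|$ is the number of nodes in the syntax tree of
$A$, a literal being one node. Any function on formulas, such as size,
is extended to multisets by summing.

\begin{definition}
A \emph{tool} for $(A,B)$ in a given logic is a formula $T$ of that
logic such that $T\otimes A\vdash T\otimes B$ is provable. We write
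$A\leadsto B$ if there is a tool for $(A,B)$ in \MALL.
\end{definition}

For example, suppose that a workshop receives one part a day, of a type
that it does not choose, and may ship a matching pair:
\[A=(p\oplus q)\otimes\bigl(\one\with(p\otimes p\lol\one)\with(q\otimes q\lol\one)\bigr).\]
There is no $n\geq1$ with $A^n\vdash\one$, as the supplier may send
exactly one $p$. But $A\leadsto\one$. A tool is
$(\one\oplus p)\otimes(\one\oplus q)$, a shelf with room for one part of
each type.

The next lemma adapts a classical construction of
Lorenzen~\cite{Lorenzen}.

\begin{lemma}\label{lem:group}
There is a map $X\mapsto[X]$ from formulas to a lattice-ordered abelian
group such that $[X\otimes Y]=[X]+[Y]$, $[X\oplus Y]=[X]\wedge[Y]$, and
$[X]\geq[Y]$ iff $X\leadsto Y$.

Consequently, if $A\not\leadsto B$, there is a map $v$ from formulas to
a totally ordered abelian group that sends $\otimes$ to $+$ and $\oplus$
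to $\min$, such that $X\vdash Y$ implies $v(X)\geq v(Y)$, and
$v(A)<v(B)$.
\end{lemma}
\begin{proof}
If $T$ is a tool for a pair, so is $T\otimes T'$. Hence any two pairs
that have tools have a common one. It follows that $\leadsto$ is a
preorder that contains $\vdash$ and is compatible with $\otimes$. Since
$\otimes$ distributes over $\oplus$, it also follows that
$X\oplus Y\leadsto Z$ iff $X\leadsto Z$ and $Y\leadsto Z$. Finally, a
tool $T$ for $(X\otimes Z,Y\otimes Z)$ gives a tool $T\otimes Z$ for
$(X,Y)$.

So the equivalence classes of $\leadsto$ form an ordered commutative
monoid in which $x+z\geq y+z$ implies $x\geq y$. It has binary infima,
and addition distributes over them. It therefore embeds in its ordered
group of differences, where $(x\wedge y)-z$ is the infimum of $x-z$ and
$y-z$. This proves the first claim. The second follows because every
lattice-ordered abelian group is a subdirect product of totally ordered
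ones~\cite{Lorenzen,Clifford}.
\end{proof}

\section{Tariffs and soundness}
\label{sec:tariffs}

Fix a finite nonempty set $S$ of formulas that is closed under
subformulas. A tariff gives each $X\in S$ two numbers: the value $v(X)$
of holding $X$, and a lower bound $r(X)$ on the cost of getting rid of
it.

\begin{definition}\label{def:tariff}
A \emph{tariff} is a pair of maps $v,r\colon S\to\mathbb{R}$ such that
the following hold whenever the formulas involved are in $S$.
\begin{description}
\item[(T1)] $v(\one)\geq0$.
\item[(T2)] $v(X\otimes Y)\geq v(X)+v(Y)$.
\item[(T3)] $v(X\with Y)\geq v(X)$ and $v(X\with Y)\geq v(Y)$.
\item[(T4)] $v(X\oplus Y)\geq\min(v(X),v(Y))$.
\item[(T5)] $v(X\parr Y)+r(Y)\geq v(X)$ and $v(X\parr Y)+r(X)\geq v(Y)$.
\item[(T6)] $v(\Delta)\geq r(X)$ for every refutable multiset $\Delta,X$.
\end{description}
\end{definition}

Although a tariff mentions only $S$, it limits what any other formula
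can achieve.

\begin{lemma}[Soundness of tariffs]\label{lem:sound}
Let $(v,r)$ be a tariff with values in $[-K,K]$. Let $\Delta$ be a
multiset over $S$, let $B_1^\perp,\dots,B_l^\perp\in S$, and let $X,Y$
be arbitrary formulas. If
$X,\Delta\vdash Y\otimes B_1\otimes\dots\otimes B_l$, then
\[v(\Delta)-\sum_{i=1}^l r(B_i^\perp)\;\geq\;-5K(|X|+|Y|).\]
\end{lemma}
\begin{proof}
Put $D_0=Y^\perp$ and $D_i=D_{i-1}\parr B_i^\perp$, and take a
refutation of $X,\Delta,D_l$. Call an occurrence of a formula in it
\emph{internal} if it comes from $\Delta$ or from one of the displayed
$B_i^\perp$, and \emph{external} otherwise. Give an internal $Z$ the
weight $w(Z)=v(Z)$. Give $D_i$ the weight
$5K|Y|-\sum_{j\leq i}r(B_j^\perp)$, and any other external $Z$ the
weight $5K|Z|$.

A refutable multiset is nonempty, so by (T6) a sequent with only
internal formulas weighs at least $-2K$. We show by induction that a
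sequent with an external formula weighs at least $3K$. At the root this
gives the lemma.

An axiom with an external formula weighs at least $4K$. If the principal
formula is an external $\one$, the weight is at least $5K-2K$. If it is
an internal $\one$, or is formed by $\otimes$, $\with$ or $\oplus$, then
some premise has an external formula and weighs no more than the
conclusion. For internal principal formulas this is (T1)--(T4).

Finally, let $Z_1\parr Z_2$ be principal, with premises $\Gamma_1,Z_1$
and $\Gamma_2,Z_2$. In every case
$w(Z_1\parr Z_2)-w(Z_1)-w(Z_2)\geq-3K$. So if both premises have an
external formula, the conclusion weighs at least $3K+3K-3K$. Otherwise
exactly one premise, say the second, is wholly internal. Then
$w(\Gamma_2)\geq r(Z_2)$ by (T6). Moreover
$w(Z_1\parr Z_2)+r(Z_2)\geq w(Z_1)$, by (T5) or by the definition of
$w(D_i)$. So the conclusion weighs at least as much as the first
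premise.
\end{proof}

\section{Cones of inequalities and completeness}
\label{sec:cones}

Condition (T6) consists of infinitely many inequalities. We show that
finitely many suffice. We use the lemmas of Farkas and Carath\'eodory,
and Gordan's lemma that the integer points of a rational polyhedral cone
form a finitely generated monoid; see~\cite{Schrijver}.

Let $S$ have $m$ elements, and put $d=2m$. We now regard the $v(X)$ and
$r(X)$ as $d$ variables, and identify linear forms in them with vectors
of $\mathbb{R}^d$.

\begin{definition}
A \emph{profile} consists of a choice of one disjunct for each
$X\oplus Y\in S$, and an enumeration $X_1,\dots,X_m$ of $S$. Given a
profile, put $t_k=v(X_k)+r(X_k)$. For a refutable multiset $\Gamma$ over
$S$, let $\rk\Gamma$ be the largest $k$ with $X_k\in\Gamma$, and put
\[\phi_\Gamma=v(\Gamma)-t_{\rk\Gamma}.\]
The \emph{basic forms} are:
\begin{itemize}
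\item the left side minus the right side of each inequality in
  (T1)--(T5), with the minimum replaced by the value of the chosen
  disjunct;
\item the forms $t_{k+1}-t_k$;
\item the forms $\phi_\Gamma$ where $\Gamma$ is an axiom.
\end{itemize}
The \emph{cone} $C$ of the profile is the convex cone generated by the
basic forms and all the $\phi_\Gamma$.
\end{definition}

A pair $(v,r)$ is a tariff iff, for some profile, it makes all
generators of $C$ nonnegative. Indeed, given a tariff, we choose the
cheaper disjuncts and sort $S$ by $v+r$. Conversely, if $X_k\in\Gamma$
then $v(\Gamma)\geq t_{\rk\Gamma}\geq t_k$, which is (T6).

Fix a profile. We build its cone in $m$ layers. Let $C_0$ be generated
by the basic forms. For $1\leq k\leq m$, let $H_k$ be the set of
refutable $\Gamma$ over $S$ such that
\begin{equation}\label{eq:layer}
\phi_\Gamma+(t_k-t_1)\in C_{k-1},
\end{equation}
and let $C_k$ be generated by $C_{k-1}$ and the $\phi_\Gamma$ with
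$\Gamma\in H_k$. Thus the new generators of each layer lie in a single
translate of the previous layer. The use of ranks in the next proof
recalls Knuth's generalisation of Dijkstra's algorithm~\cite{Knuth}.

\begin{lemma}\label{lem:layers}
We have $C=C_m$, and this cone is generated by finitely many integer
vectors.
\end{lemma}
\begin{proof}
Take a refutation of a multiset $\Gamma$ over $S$. At each $\oplus$
rule, keep only the premise with the chosen disjunct. Call the resulting
tree a \emph{slice}. At an inference of the slice with one premise, the
value $v$ of the conclusion minus that of the premise is a basic form.
At a $\parr$ inference with premises $\Gamma_1,X$ and $\Gamma_2,Y$, the
value of the conclusion minus that of the first premise is
\[\bigl(v(X\parr Y)+r(Y)-v(X)\bigr)+\phi_{(\Gamma_2,Y)}
+\bigl(t_{\rk(\Gamma_2,Y)}-v(Y)-r(Y)\bigr).\]
The first and last terms lie in $C_0$. The second premise is symmetric.
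Summing along a path, for each node $\Gamma'$ strictly above the root
$\Gamma$ we obtain
\begin{equation}\label{eq:path}
\phi_\Gamma=\chi+\phi_{\Gamma'}+(t_{\rk\Gamma'}-t_{\rk\Gamma}),
\end{equation}
where $\chi$ is a sum of basic forms and of forms $\phi_{\Gamma''}$ for
nodes $\Gamma''$ strictly above the root.

We claim that if all nodes of the slice have rank at most $k$, then
$\phi_\Gamma\in C_k$. The proof is by induction on the slice, for all
$k$ at once. Axioms give basic forms. If some node strictly above the
root has rank at least $\rk\Gamma$, the claim follows
from~(\ref{eq:path}). Otherwise put $j=\rk\Gamma$. All nodes strictly
above the root have rank at most $j-1$, so their forms lie in $C_{j-1}$.
By~(\ref{eq:path}), $\phi_\Gamma+(t_j-t_1)\in C_{j-1}$. Hence
$\Gamma\in H_j$ and $\phi_\Gamma\in C_j\subseteq C_k$. This proves that
$C=C_m$.

Suppose that $C_{k-1}$ is generated by finitely many integer vectors. By
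Gordan's lemma, the vectors~(\ref{eq:layer}) lie in a finitely generated
monoid contained in $C_{k-1}$. Write each as a sum of generators of this
monoid. By Dickson's lemma, the resulting set of tuples of natural
numbers has finitely many minimal elements. So $H_k$ has a finite subset
$H$ such that every $\phi_\Gamma$ with $\Gamma\in H_k$ lies in
$\phi_{\Gamma'}+C_{k-1}$ for some $\Gamma'\in H$. Thus $C_k$ too is
generated by finitely many integer vectors.
\end{proof}

\begin{theorem}\label{thm:main}
For formulas $A$ and $B$ of \MALL, the following are equivalent.
\begin{enumerate}
\item[(a)] $A\leadsto B$.
\item[(b)] $v(A)\geq v(B)$ for every price $v$.
\item[(c)] For every $\varepsilon>0$ there are $n\geq1$ and formulas
  $X,Y$ such that $|X|+|Y|\leq\varepsilon n$ and
  $X\otimes A^n\vdash Y\otimes B^n$.
\end{enumerate}
Suppose that $A=\Delta^*$ and $B=\Pi^*$, where $S$ contains the members
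of $\Delta$ and the negations of the members of $\Pi$. Then (a)--(c) are
also equivalent to:
\begin{enumerate}
\item[(d)] The form $\psi=v(\Delta)-\sum_{Z\in\Pi}r(Z^\perp)$ lies in
  the cone of every profile.
\end{enumerate}
\end{theorem}
\begin{proof}
Any $A$ and $B$ have the form required for (d), with $\Delta$ and $\Pi$
singletons and a suitable $S$. Clearly (a) implies (b).

\emph{(b) implies (c).} Consider the real vector space whose basis is
the set of formulas, with norm
$\|\sum\lambda_XX\|=\sum|\lambda_X|(|X|+1)$. Take the convex cone
generated by the vectors $X-Y$ for $X\vdash Y$ and the vectors
$\pm((X\otimes Y)-X-Y)$. A linear functional that is nonnegative on this
cone is a price. So by (b) and the Hahn--Banach theorem, $A-B$ is within
$\varepsilon/2$ of a nonnegative rational combination of generators.
Clearing denominators, we find a sum of generators equal to
$n(A-B)+\Sigma_1-\Sigma_2$, where $n\geq1$ and $\Sigma_1,\Sigma_2$ are
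multisets with $\|\Sigma_1\|+\|\Sigma_2\|\leq\varepsilon n/2$.

Each generator is nonnegative in the group of Lemma~\ref{lem:group}.
Hence there is a tool $T$ for
$(\Sigma_1^*\otimes A^n,\Sigma_2^*\otimes B^n)$. Let $X$ be the tensor
of $T$ with $j$ copies of the members of $\Sigma_1$, and define $Y$
likewise from $\Sigma_2$. Then $X\otimes A^{nj}\vdash Y\otimes B^{nj}$,
and $|X|+|Y|\leq2|T|+\varepsilon nj/2\leq\varepsilon nj$ for large $j$.

\emph{(c) implies (d).} Suppose that $\psi$ is outside the cone of some
profile. By Lemma~\ref{lem:layers} and Farkas' lemma, there is a tariff
at which $\psi$ takes a value $-\delta<0$. If
$X\otimes A^n\vdash Y\otimes B^n$, then Lemma~\ref{lem:sound}, applied
to $n$ copies of $\Delta$ and $\Pi$, gives $n\delta\leq5K(|X|+|Y|)$. So
(c) fails.

\emph{(d) implies (a).} Suppose that $A\not\leadsto B$. Take $v$ from
Lemma~\ref{lem:group}, and put $r(X)=v(X^\perp)$. Then (T1)--(T6) hold
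in a totally ordered abelian group. For (T5), use
$X\parr Y,Y^\perp\vdash X$. So for some profile all generators of $C$
are nonnegative at $(v,r)$, whereas $\psi$ takes the value
$v(A)-v(B)<0$. All these forms have integer coefficients. If $\psi$ were
in $C$, some positive integer multiple of it would be a sum of
generators, which is impossible.
\end{proof}

\begin{corollary}\label{cor:poly}
For any formulas $A_1,\dots,A_k$ of \MALL, there is a finite system of
homogeneous linear inequalities with integer coefficients whose
solutions in $\mathbb{N}^{2k}$ are exactly the $(x,y)$ such that
$\bigotimes_iA_i^{x_i}\leadsto\bigotimes_iA_i^{y_i}$. In particular, if
the set of rates $\{y/x\mid x\geq1,\ A^x\leadsto B^y\}$ is nonempty and
bounded, then it has a largest element.
\end{corollary}
\begin{proof}
Let $S$ contain all $A_i$ and $A_i^\perp$. The form $\psi$ depends
linearly on $(x,y)$. There are finitely many profiles, and their cones
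are rational polyhedral.
\end{proof}

\section{Decidability}
\label{sec:dec}

Dickson's lemma gives no bound on the generators of $C$. We can
nevertheless bound those that are needed for a given $\psi$. The reason
is that a large sequent can only be used with a small coefficient, and
by~(\ref{eq:layer}) it can then be traded for the previous layer at a
small error.

Let $n=|A|+|B|$, let $S$ consist of the subformulas of $A$ and
$B^\perp$, and let $\psi=v(A)-r(B^\perp)$. Thus $d=2m\leq2n$. Fix a
profile, and let $C[s]$ be the cone generated by the basic forms and the
$\phi_\Gamma$ with $|\Gamma|\leq s$. Define
\[a_0=2d,\qquad a_k=(a_{k-1}+1)^{d+1},\qquad N=(8n)^{a_m}.\]

\begin{lemma}\label{lem:small}
If $\psi\in C$, then $\psi\in C[N]$.
\end{lemma}
\begin{proof}
Let $\mu(\chi)$ be the value of a form $\chi$ at the point $v(X)=|X|$,
$r(X)=-|X|$. Then $\mu$ is nonnegative on the basic forms, and
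\[\mu(t_k)=0,\qquad\mu(\phi_\Gamma)=|\Gamma|,\qquad\mu(\psi)=n.\]
In particular $\mu$ is nonnegative on $C$. We prove the following by
induction on $k$, for all $s\geq8n$:
\begin{quote}
if $\chi\in C[s]+C_k$, $\mu(\chi)\leq n$ and
$\|\chi-\psi\|_1<s^{-a_k}$, then $\psi\in C[s^{a_k}]$.
\end{quote}
The lemma is the case $k=m$, $s=8n$, $\chi=\psi$.

Let $k=0$, so that $\chi\in C[s]$. If $\psi\notin C[s]$, some point
makes all generators of $C[s]$ nonnegative and makes $\psi\leq-1$. These
inequalities have integer coefficients of absolute value at most $s$. By
Cramer's rule, they have a solution whose coordinates have absolute
value at most $d!\,s^d\leq s^{2d}$~\cite[Chapter~10]{Schrijver}. At this
point $\chi-\psi\geq1$. So $\|\chi-\psi\|_1\geq s^{-2d}$, a
contradiction.

Let $k\geq1$. By Carath\'eodory's lemma,
\[\chi=\chi'+\sum_i\lambda_i\phi_{\Gamma_i},\qquad
\chi'\in C[s]+C_{k-1},\quad\Gamma_i\in H_k,\quad\lambda_i\geq0,\]
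with at most $d$ terms in the sum. Put $s_j=s^{(a_{k-1}+1)^j}$, so that
$s_0=s$ and $s_{d+1}=s^{a_k}$. One of the $d+1$ intervals
$(s_j,s_{j+1}]$ with $0\leq j\leq d$ contains none of the sizes
$|\Gamma_i|$. Let $\lambda$ be the sum of those $\lambda_i$ for which
$|\Gamma_i|>s_{j+1}$. As $\mu(\chi)\leq n$, we have
$\lambda\leq n/s_{j+1}$.

Put $\chi''=\chi+\lambda(t_k-t_1)$. By~(\ref{eq:layer}),
$\chi''\in C[s_j]+C_{k-1}$. Also $\mu(\chi'')=\mu(\chi)$, and
\[\|\chi''-\psi\|_1<\frac1{s_{d+1}}+\frac{4n}{s_{j+1}}
\leq\frac{5n}{s_j}\,s_j^{-a_{k-1}}<s_j^{-a_{k-1}}.\]
By the induction hypothesis,
$\psi\in C[s_j^{a_{k-1}}]\subseteq C[s^{a_k}]$.
\end{proof}

\begin{theorem}\label{thm:upper}
The existence of a tool in \MALL is decidable in 3EXPTIME.
\end{theorem}
\begin{proof}
We have $a_m\leq(2d+1)^{(d+2)^m}$, so $N=2^{2^{2^{O(n\log n)}}}$. There
are at most $(N+1)^m$ multisets over $S$ of size at most $N$. Premises
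are smaller than conclusions, so dynamic programming finds the refutable
ones in time polynomial in this number. For each of the at most
$2^mm!$ profiles, linear programming decides whether $\psi\in C[N]$.
This is correct by Theorem~\ref{thm:main} and Lemma~\ref{lem:small}.
\end{proof}

\noindent\textbf{Adding a modality.}~
Let $\MALL^\Box$ be \MALL with formulas $\Box A$ and their negations,
the cut rule, and the rule $\Box$(re) of~\cite{PT}, which infers
$\Box A\vdash\Box B$ from $A\vdash B$ and $B\vdash A$.

\begin{prop}\label{prop:modal}
Conditions (a)--(c) are equivalent in $\MALL^\Box$, and the existence of
a tool there is in 3EXPTIME. A pair of formulas without $\Box$ has a
tool in $\MALL^\Box$ iff it has one in \MALL.
\end{prop}
\begin{proof}
Take a new atom for each class of provably equivalent formulas. Let
$X^\circ$ arise from $X$ by replacing each maximal subformula $\Box Z$
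by the atom for the class of $Z$. This turns proofs into proofs of
\MALL, since the conclusion of $\Box$(re) becomes an axiom. Conversely,
replacing each new atom by a boxed representative preserves proofs, and
takes $X^\circ$ to a formula equivalent to $X$. So $(A,B)$ has a tool
iff $A^\circ\leadsto B^\circ$.

The translation does not increase sizes, and composing it with a price
gives a price. So each of (b) and (c) passes to $(A^\circ,B^\circ)$, and
hence implies (a). That (a) implies both is immediate. Finally, we can
compute $A^\circ$ and $B^\circ$ from the inside out, up to the names of
atoms, with polynomially many tests of provability in \MALL.
\end{proof}

\section{Programs and phase models}
\label{sec:programs}

For the lower bounds we take $B=\one$. To build a tool it is then enough
to deal with a batch of copies of $A$. The next lemma is a version
without $\oplus$ of a familiar construction of
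catalysts~\cite{DFLY}.

\begin{lemma}\label{lem:batch}
If $U\otimes A^n\vdash U$ in \ILL and $n\geq1$, then
$T=\bigwith_{0\leq i<n}(A^i\lol U)$ is a tool for $(A,\one)$ in \ILL.
\end{lemma}
\begin{proof}
We need $T,A^{i+1}\vdash U$ for each $i<n$. If $i+1<n$, use component
$i+1$ of $T$. If $i+1=n$, use component $0$ and the hypothesis.
\end{proof}

\subsection{Programs}

Fix a finite set of atoms called \emph{tokens}, some of which are
\emph{states}, and another atom $o$. We write a multiset of tokens as a
product and identify it with its tensor. We write $\neg\alpha$ for
$\alpha\lol o$. A \emph{program} is a finite set of clauses as in
Table~\ref{tab:clauses}, where each of the multisets
$\alpha,\beta_1,\beta_2$ contains exactly one state. We abbreviate
$\alpha\Rightarrow\beta\wedge\beta$ by $\alpha\Rightarrow\beta$.

\begin{table}[h]
\begin{center}\small
\begin{tabular}{llll}
& clause & formula & rule\\\hline
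stop & $\alpha\Rightarrow\checkmark$ & $\neg\alpha$ & infer $\alpha$\\
fork & $\alpha\Rightarrow\beta_1\wedge\beta_2$ &
$(\neg\beta_1\with\neg\beta_2)\lol\neg\alpha$ &
from $\beta_1\gamma$, $\beta_2\gamma$ infer $\alpha\gamma$\\
split & $\alpha\Rightarrow\beta_1\mid\beta_2$ &
$(\neg\beta_1\otimes\neg\beta_2)\lol\neg\alpha$ &
from $\beta_1\gamma_1$, $\beta_2\gamma_2$ infer $\alpha\gamma_1\gamma_2$
\end{tabular}
\end{center}
\caption{Clauses of a program}\label{tab:clauses}
\end{table}

Let $\Acc$ be the set of multisets that are derivable by these rules. We
call them \emph{accepted}. By induction, each contains exactly one
state. The \emph{cost} of a derivation is $1$ for a stop, one plus the
maximum of the two costs for a fork, and one plus their sum for a split.
Let $\Theta$ be the $\with$ of $\one$ and the formulas of all clauses.
Spare copies of $\Theta$ can be turned into $\one$, so induction on
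derivations gives:
\begin{equation}\label{eq:run}
\text{if $\gamma$ is accepted at cost at most $c$, then
$\Theta^c,\gamma\vdash o$ in \ILL.}
\end{equation}

We encode alternating counter machines as in~\cite{LMSS}. The value of a
counter $c$ is the number of tokens $c$. Increments, decrements,
universal branchings and acceptance with empty counters become
\[q\Rightarrow q'c,\qquad qc\Rightarrow q',\qquad
q\Rightarrow q'\wedge q'',\qquad q\Rightarrow\checkmark.\]
A state may have several instructions, which gives existential choice.
An instruction that moves from $q$ to $q'$ provided that $c=0$ becomes
$q\Rightarrow q'\wedge\st{zero}_c$. Each machine has its own states
$\st{zero}_c$ and $\st{clean}$, with the clauses
\[\st{zero}_c\,c'\Rightarrow\st{zero}_c\ \text{ for its counters }c'\neq c,\qquad
\st{zero}_c\Rightarrow\st{clean},\qquad\st{clean}\Rightarrow\checkmark.\]
No accepted multiset contains both $\st{zero}_c$ and $c$. So zero tests
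are exact, and derivations follow computations.

A \emph{test machine} starts in a state $\st{test}$ and first checks
that all its counters are zero. If it has an accepting computation tree
of height $t$, then $\st{test}$ is accepted at cost $O(t)$, as the sum
of the counters never exceeds $t$. If it does not accept, then no
accepted multiset contains $\st{test}$. Both facts survive the addition
of clauses for other states.

\subsection{Phase models}

To exclude tools we use phase semantics, as Lafont~\cite{Lafont} does to
exclude unintended proofs. Let $M$ be the free commutative monoid on the
tokens and one more generator $\omega$, with neutral element $e$. Call
an element \emph{wild} if it contains $\omega$. For $F\subseteq M$ and
$k\in M$, put $F/k=\{u\mid uk\in F\}$.

Choose finitely many atoms called \emph{goals}, which include $o$ and
are not tokens, and a set $W_g\subseteq M$ for each goal $g$. A
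\emph{fact} is an intersection of sets $W_g/k$, and $\overline F$ is the
least fact that contains $F$. Put $\sem a=\overline{\{a\}}$ for tokens
and $\sem g=W_g$ for goals. Interpret $\one$ and all other atoms by
$\overline{\{e\}}$, and put
\begin{align*}
\sem{X\otimes Y}&=\overline{\sem X\sem Y},&
\sem{X\lol Y}&=\{u\mid u\sem X\subseteq\sem Y\},\\
\sem{X\oplus Y}&=\overline{\sem X\cup\sem Y},&
\sem{X\with Y}&=\sem X\cap\sem Y.
\end{align*}
This is an intuitionistic phase model, so $X\vdash Y$ in \IMALL implies
$\sem X\subseteq\sem Y$~\cite{OT}. If $o$ is the only goal, it is a
classical phase model with $\sem\bot=W_o$, and the same holds for
\MALL~\cite{Girard}.

Note that $\sem{\alpha\lol g}=W_g/\alpha$. Hence $e\in\sem\Theta$
whenever $W_o$ is closed under the rules of the program, with
$\gamma,\gamma_1,\gamma_2$ ranging over $M$.

\begin{definition}
A \emph{notion of boundedness} is a family of subsets of $M$, called
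\emph{bounded}, such that:
\begin{itemize}
\item it contains the finite sets and the sets $W_g$;
\item it is closed under subsets, finite unions, products and the
  operations $F\mapsto F/k$;
\item for each bounded $F$ there is $k$ with $kF\subseteq\bigcap_gW_g$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:notool}
Given a notion of boundedness, suppose that $u\in\sem A$ and that
$\{u^n\mid n\geq0\}$ is not bounded. Then $(A,\one)$ has no tool in
\IMALL. If $o$ is the only goal, it has none in \MALL.
\end{lemma}
\begin{proof}
We show that every formula denotes a nonempty bounded set. If
$kF\subseteq W_o$ then $\overline F\subseteq W_o/k$, so closures of
bounded sets are bounded. Taking $F=\{e\}$ in the last condition shows
that each $W_g$ is nonempty. This settles atoms, $\one$, $\otimes$ and
$\oplus$.

Let $F$ and $G$ be nonempty bounded facts. Then $F\cap G$ is bounded,
and so is $\{y\mid yF\subseteq G\}$, which lies in $G/k$ for any
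$k\in F$. Write $G$ as an intersection of sets $W_g/k$, and let $K_G$ be
the set of the elements $k$ involved. For any $y\in G$ we have
$K_G\subseteq\bigcup_gW_g/y$, so $K_G$ is bounded. Define $K_F$
likewise. There is $k$ with $kFK_G\subseteq\bigcap_gW_g$, and then
$kF\subseteq G$. There is also $k$ with
$k(K_F\cup K_G)\subseteq\bigcap_gW_g$, and then $k\in F\cap G$. This
settles $\lol$ and $\with$. The remaining connectives of \MALL are
definable from $\lol$ and $\bot$.

If $T\otimes A\vdash T$, take $k\in\sem T$. All powers of $u$ lie in the
bounded set $\sem T/k$, a contradiction.
\end{proof}

\section{Hardness}
\label{sec:hard}

We describe a workshop that receives fuel $f$ and waste $b$ in equal
amounts. With $R$ units of fuel it can dispose of $R-1$ units of waste,
and it can do no better. The last unit can only be removed by an
accepting run of a test machine. As this is needed just once in $R$
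deliveries, the run may be of length $R$. The task is to make $R$ triply
exponential.

\subsection{Recipes}

Fix $m\geq1$. The \emph{waste tokens} are $b$ and, for $1\leq k\leq m$,
two halves $b_k^0$ and $b_k^1$. A \emph{recipe} consists of one waste
token and a finite multiset of \emph{ingredients}, each of which is $f$
or an earlier recipe. We write it as a sum. Expanding the ingredients
repeatedly gives a tree, the \emph{unfolding}. The \emph{content} of the
recipe is the multiset of fuel and waste tokens in its unfolding. We
write $\equiv$ for equality of contents modulo the equations
$b=b_k^0+b_k^1$.

The following procedure creates recipes. Like Sylvester's
sequence~\cite{Sylvester}, it uses the identity
$1/\rho-1/(\rho+1)=1/(\rho(\rho+1))$ to square a shortfall. It does so
exponentially often, while nesting recipes only $2m$ deep. Its global
variables $\rho,\eta_1,\dots,\eta_m$ are initially $1$.

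\medskip\noindent
$\Refine(0,P)$ returns the multiset $\rho P$. For $k\geq1$,
$\Refine(k,P)$ acts as follows.
\begin{enumerate}
\item Put $\rho_0=\rho$ and $n=\eta_k\rho_0$. Create
  $P_0=b_k^0+nP$ and $P_1=b_k^1+(\rho_0+1-n)P$.
\item Put $Q_0=\Refine(k-1,P_0)$, and then $\rho_1=\rho$.
\item Put $Q_1=\Refine(k-1,P_1)$, and then $\rho_2=\rho$.
\item Set $\rho$ to $\rho_3=2(\rho_0+1)\rho_2$, and set $\eta_k$ to
  \[\eta^+=n\Bigl(\frac1{\rho_0}-\frac1{\rho_3}\Bigr)
  -\Bigl(\frac1{\rho_0}-\frac1{\rho_1}\Bigr).\]
\item Create and return $Q=b+2(\rho_2/\rho_1)Q_0+2Q_1$.
\end{enumerate}
We run $\Refine(m,f)$, and from now on a recipe is one of the
$3(2^m-1)$ recipes that this creates. The \emph{scale} of a recipe is
the value of $\rho$ when it is created. Let $R$ be the final value of
$\rho$.

\begin{lemma}\label{lem:recipes}
In step~1, $n$ is always an integer with $1\leq n\leq\rho_0$. Moreover:
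\begin{enumerate}
\item[(i)] $R\geq2^{2^{2^{m-1}}}$, and the last recipe $Q$ satisfies
  $Q\equiv Rf+(R-1)b$.
\item[(ii)] The scales of the recipes in the unfolding of the last
  recipe, counted with multiplicity, add up to at most $3mR$.
\item[(iii)] There are weights $w(f)=1-1/R$, $w(b)=-1$ and
  $w(b_k^0),w(b_k^1)\in[-1,0]$ with $w(b_k^0)+w(b_k^1)=-1$, for which
  the content of every recipe has nonnegative weight.
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $\rho$ is only ever multiplied by positive integers. For a
call with $k\geq1$, put
\[\eta^-=1-(\rho_0+1-n)\Bigl(\frac1{\rho_0}-\frac1{\rho_3}\Bigr)
+\Bigl(\frac1{\rho_1}-\frac1{\rho_2}\Bigr).\]
Then $\eta^+-\eta^-=1/\rho_2-(\rho_0+1)/\rho_3=1/(2\rho_2)\geq1/\rho_3$.
The first call with a given $k$ has $n=\rho_0$. Whenever $n$ is an
integer in $[1,\rho_0]$, the number $\eta^+\rho_3$ is an integer and
\[[\eta^-,\eta^+]\subseteq[(n-1)/\rho_0,\,n/\rho_0]\subseteq[0,1].\]
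The next call with the same $k$ starts with a multiple $\rho_0'$ of
$\rho_3$. So its number $n'=\eta^+\rho_0'$ is an integer, and
$[(n'-1)/\rho_0',\,n'/\rho_0']\subseteq[\eta^-,\eta^+]$. This proves the
first claim. It also shows that the intervals $[\eta^-,\eta^+]$ for a
fixed $k$ are nested. Hence the final value of $\eta_k$ lies in all of
them.

(i) There are $2^{m-1}$ calls with $k=1$. The first sets $\rho$ to $4$,
and each of the others at least squares it. This gives the bound on $R$.
Next, suppose that a call on $P$ changes $\rho$ from $\rho_{\rm in}$ to
$\rho_{\rm out}$. We claim that $P$ occurs $\rho_{\rm out}$ times in the
unfolding of the result, and that
\begin{equation}\label{eq:result}
\text{result}\equiv\rho_{\rm out}P+(\rho_{\rm out}/\rho_{\rm in}-1)\,b.
\end{equation}
This is clear for $k=0$. For $k\geq1$, by induction $P_0$ and $P_1$
occur $2\rho_2$ times each, and
\[Q\equiv2\rho_2(P_0+P_1)+(2\rho_2/\rho_0-1)\,b
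\equiv\rho_3P+(\rho_3/\rho_0-1)\,b.\]
For the outermost call, (\ref{eq:result}) completes the proof of (i).

(ii) In the unfolding of the result of a call, the recipes created
during that call have total scale at most $3k\rho_{\rm out}$. Indeed,
$Q$ contributes $\rho_3$. The recipes $P_0,P_1$ contribute
$4\rho_2\rho_0\leq2\rho_3$. By induction, the two inner calls contribute
at most $12(k-1)\rho_2\leq3(k-1)\rho_3$.

(iii) Put $w(b_k^0)=-\eta_k$ and $w(b_k^1)=\eta_k-1$, using the final
values. We show, starting from the outermost call, that every call
satisfies
\[w(P)\geq1/\rho_{\rm in}-1/\rho_{\rm out}.\]
For the outermost call this is the choice of $w(f)$. Suppose that it
holds for a call with $k\geq1$. Then $\eta_k\leq\eta^+$ gives
$w(P_0)\geq1/\rho_0-1/\rho_1$, and $\eta_k\geq\eta^-$ gives
$w(P_1)\geq1/\rho_1-1/\rho_2$. So it holds for both inner calls. In
particular $w(P_0),w(P_1)\geq0$, and $w(Q)\geq0$ by~(\ref{eq:result}).
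\end{proof}

\subsection{A program for the recipes}

Number the recipes in their order of creation. Give the recipes
$P_0,P_1,Q$ of a call $\Refine(k,\cdot)$ the \emph{kinds} $2(m-k)+1$,
$2(m-k)+2$ and $2m+k$. An ingredient other than $f$ has a smaller kind
than the recipe that uses it. All recipes of kind $\kappa$ have the same
waste token, which we denote by $b_{(\kappa)}$.

For each kind $\kappa\in\{1,\dots,3m\}$ we define a counter machine with
two entry states $\st{start}_\kappa$ and $\st{free}_\kappa$. These
machines have disjoint sets of states but share their counters, one of
which is called $p$. Machine $\kappa$ may use two further sorts of
instruction: it may \emph{burn} fuel, and it may \emph{call} a machine
$\lambda<\kappa$. The clauses are
\[qf\Rightarrow q',\qquad
q\,b_{(\lambda)}\Rightarrow\st{start}_\lambda\mid q'.\]
The side branch of a zero test must now dispose of fuel and waste too.
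So we give the state $\st{clean}_\kappa$ of machine $\kappa$ the further
clauses
\[\st{clean}_\kappa f\Rightarrow\st{clean}_\kappa,\qquad
\st{clean}_\kappa b_{(\lambda)}\Rightarrow
\st{free}_\lambda\mid\st{clean}_\kappa\quad(1\leq\lambda<\kappa).\]

From $\st{free}_\kappa$, the machine tests that $p=0$, increments $p$
any number of times, and goes to $\st{start}_\kappa$. From
$\st{start}_\kappa$ it acts deterministically:
\begin{enumerate}
\item It tests that all counters other than $p$ are zero, and moves the
  value $t$ of $p$ to another counter.
\item It simulates $\Refine(m,f)$ until recipe number $t$ is created. It
  blocks unless this recipe exists and has kind $\kappa$.
\item It goes through the ingredients of the recipe, with multiplicity.
  For $f$, it burns one unit of fuel. For a recipe of number $t'$ and
  kind $\lambda$, it sets $p$ to $t'$, calls machine $\lambda$, and then
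  tests that $p=0$.
\item It empties its counters and accepts.
\end{enumerate}

The simulation needs a constant number of counters for each value of
$k$, so the program can be written down in time polynomial in $m$. We
store $\eta_k$ as a numerator over the denominator $\rho_3$, and divide
before we multiply. Then step~2 takes $2^{O(m)}$ arithmetic operations
on numbers that are $O(2^m+\rho)$, where $\rho$ is the scale of recipe
$t$. A counter machine performs each in time linear in its operands and
result. The recipe has at most $\rho$ ingredients. So the whole run
takes $2^{O(m)}\rho$ steps, counting a call as one step.

\begin{lemma}\label{lem:program}
The multiset $\st{start}_\kappa\gamma$ is accepted iff
$\gamma=p^t\gamma'$, where recipe $t$ has kind $\kappa$ and content
$b_{(\kappa)}\gamma'$. The multiset $\st{free}_\kappa\gamma$ is accepted
iff $b_{(\kappa)}\gamma$ is the content of a recipe of kind $\kappa$.
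For the last recipe, the cost is at most $2^{O(m)}R$.
\end{lemma}
\begin{proof}
We use induction on $\kappa$. By the induction hypothesis for the states
$\st{free}_\lambda$, no accepted multiset with state $\st{clean}_\kappa$
contains a counter token. So the zero tests of machine $\kappa$ are
exact.

Take a derivation of $\st{start}_\kappa\gamma$, and follow its main
branch, which avoids the states $\st{zero}_c$ and takes the second
premise of each call. At a call, by the induction hypothesis, what
leaves the main branch is $p^{t''}$ and the content of recipe $t''$, for
some $t''$. The test that follows forces $t''=t'$. So the main branch is
the run described above, and it consumes exactly the contents of the
ingredients. This gives the stated form of $\gamma$. The form for
$\st{free}_\kappa$ follows, because of its initial test of $p$.

Conversely, follow the intended run. At each zero test, what remains
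besides the state and the counters is the contents of the ingredients
not yet treated. The side branch empties the counters and disposes of
these ingredients from $\st{clean}_\kappa$. Forks take the maximum of
their costs, and each alternative treats each ingredient once. So the
cost for a recipe, from either entry state, is at most $2^{O(m)}$ times
its scale plus the sum of the costs for its ingredients. Now apply
Lemma~\ref{lem:recipes}(ii).
\end{proof}

\subsection{The reduction}

\begin{theorem}\label{thm:lower}
The existence of a tool in \MALL, and in $\MALL^\Box$, is 3EXPTIME-hard
under polynomial-time reductions. This holds already for pairs
$(A,\one)$ with $A$ in the language of \ILL.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:modal} it suffices to treat \MALL. A language
in 3EXPTIME is recognised by an alternating Turing machine in doubly
exponential space~\cite{CKS}. Store the two halves of its tape as
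numbers in counters~\cite{Minsky}. From an input word we thus obtain in
polynomial time a test machine and a polynomially bounded $m$. The
machine accepts iff the word is in the language, and in that case it has
an accepting tree of height at most $2^{2^{2^{m-1}}}\leq R$.

Take the program for the recipes, together with that of the test machine
on separate counters. Add tokens $a_0,\dots,a_\ell$, a state $\st{top}$,
and, for $i<\ell$ and $1\leq k\leq m$, the clauses
\begin{gather*}
\st{top}\,a_ia_i\Rightarrow\st{top}\,a_{i+1},\qquad
\st{top}\,a_\ell\Rightarrow\st{top}\,f\,b,\qquad
\st{top}\,b\Rightarrow\st{top}\,b_k^0b_k^1,\\
\st{top}\,b\Rightarrow\st{free}_{3m}\mid\st{top},\qquad
\st{top}\,b\Rightarrow\st{test}\mid\st{top}.
\end{gather*}
Here $\ell$ is a sufficiently large constant multiple of $m$. Let
$A=a_0\otimes\Theta\otimes\Theta$.

\emph{Suppose that the test machine accepts.} Put $n=2^\ell R$, and read
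derivations from the root upwards. Then $n$ uses of the first two
clauses take $\st{top}\,a_0^n$ to $\st{top}\,f^Rb^R$. By
Lemma~\ref{lem:recipes}(i), at most $R$ uses of the third clause turn
$f^Rb^{R-1}$ into the content of the last recipe. The fourth clause
removes this content, and the fifth removes the remaining $b$. The last
three stages, with their side derivations, cost $2^{O(m)}R\leq n$. Only
$\st{top}$ is left. As in~(\ref{eq:run}), we obtain
$\neg\st{top}\otimes A^n\vdash\neg\st{top}$. By Lemma~\ref{lem:batch},
there is a tool.

\emph{Suppose that it does not accept.} Extend the weights of
Lemma~\ref{lem:recipes}(iii) additively to $M$ as follows. Counters and
the states of the test machine weigh $0$. The states of machine $\kappa$
weigh $\kappa$, and $\st{top}$ weighs $\tau=3m+1$. Finally
$w(a_i)=-2^{i-\ell}/R$ and $w(\omega)=1$.

Every fork $\alpha\Rightarrow\beta_1\wedge\beta_2$ has
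$w(\alpha)\geq w(\beta_1)$. Every split has the form
$qb'\Rightarrow s\mid q'$, where $b'$ is a waste token and
$w(s)+1\leq w(q)=w(q')\leq\tau$. For each split,
\begin{equation}\label{eq:side}
s\gamma\in\Acc\quad\text{implies}\quad w(b'\gamma)\geq0.
\end{equation}
This is vacuous for $s=\st{test}$, and otherwise follows from
Lemmas~\ref{lem:program} and~\ref{lem:recipes}(iii). In every fork the
states of $\alpha$ and $\beta_1$ have equal weight. So induction on
derivations, using~(\ref{eq:side}), shows that $w(\gamma)\geq0$ whenever
$q$ is a state and $q\gamma\in\Acc$.

Take $o$ as the only goal, with
\[W_o=\Acc\cup\{u\in M\mid u\text{ is wild and }w(u)\geq\tau\}.\]
This set is closed under stops and forks. For a split, suppose that
$su_1,q'u_2\in W_o$. We check that $qb'u_1u_2\in W_o$.
\begin{itemize}
\item If neither $u_1$ nor $u_2$ is wild, it is accepted.
\item If $u_2$ is wild, it suffices that $w(b'u_1)\geq0$. When $u_1$ is
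  not wild, this is~(\ref{eq:side}). When $u_1$ is wild,
  $w(u_1)\geq\tau-w(s)\geq1$.
\item If only $u_1$ is wild, then $w(u_2)\geq0$ and $w(qb')\geq w(s)$.
  Hence $w(qb'u_1u_2)\geq w(su_1)\geq\tau$.
\end{itemize}
Thus $e\in\sem\Theta$ and $a_0\in\sem A$.

Call a set bounded if $w$ is bounded below on it. This is a notion of
boundedness: for the last condition, take a high power of $\omega$.
Since $w(a_0)<0$, Lemma~\ref{lem:notool} shows that there is no tool in
\MALL.
\end{proof}

\section{Application: reuse of artefacts}
\label{sec:app}

\subsection{Tools in the intuitionistic logics}

Porello and Troquard~\cite{PT} extend \ILL in four ways. The logic \MILL
adds $\Box$ with the rule $\Box$(re), and \PCMILL adds a sequential
product $\odot$ with its two implications. The logics \RSBIAT and
\SRSBIAT are the corresponding logics of agency, with modalities
$\biat_a$.

An intuitionistic proof pursues one goal at a time, and this limits what
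a tool can do. Consider
\[\theta_1=(y\lol g)\lol(x\otimes z\lol g),\qquad
\theta_2=(x\lol h)\lol(y\lol h).\]
While the goal is $g$, the formula $\theta_1$ turns $x$ into $y$ and
disposes of a $z$. While the goal is $h$, the formula $\theta_2$ turns
$y$ back into $x$. Classically, $x\otimes g^\perp\otimes h^\perp$ is a
tool for $(z\otimes\theta_1\otimes\theta_2,\one)$. Intuitionistically,
we must switch between the two goals. A large stock of $x$ makes the
switches as rare as we like, so a switch may depend on a computation of
any length.

\begin{theorem}\label{thm:undec}
The existence of a tool is undecidable in each of \ILL, \IMALL, \MILL,
\PCMILL, \RSBIAT and \SRSBIAT. This holds already for pairs $(A,\one)$
with $A$ in the language of \ILL.
\end{theorem}
\begin{proof}
It is undecidable whether a test machine accepts~\cite{Minsky}. Let
$\Theta$ be the formula of its program. With new tokens $x,y,z$ and new
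goals $g,h$, put
\begin{gather*}
\theta_3=h\lol g,\qquad\theta_4=(\neg\st{test}\otimes g)\lol h,\\
\Theta'=\Theta\with\theta_1\with\theta_2\with\theta_3\with\theta_4,\qquad
A=z\otimes(\Theta')^3.
\end{gather*}

\emph{Suppose that $\st{test}$ is accepted at cost $c$.} Put $n=c+2$ and
$U=x^n\lol g$. We prove $U,A^n,x^n\vdash g$ from the root upwards. Use
$\theta_1$ $n$ times to replace $x^nz^n$ by $y^n$, and use $\theta_3$ to
change the goal to $h$. Use $\theta_2$ $n$ times to restore $x^n$. Use
$\theta_4$, with $c$ copies of $\Theta$, to change the goal back to $g$.
Finish with $U$. This takes $2n+2+c=3n$ copies of $\Theta'$. So
$U\otimes A^n\vdash U$, and Lemma~\ref{lem:batch} gives a tool in \ILL.
It is a tool in all six logics.

\emph{Suppose that the machine does not accept.} For $u\in M$, write
$u_x,u_y,u_z,u_\omega$ for the multiplicities of these generators, and
put $\sigma(u)=u_x+u_y+u_\omega$. Define
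\begin{align*}
W_h&=\{u\text{ wild}\mid u_z\leq\sigma(u)^2\},\\
W_g&=\{u\text{ wild}\mid u_z\leq\sigma(u)^2+u_x\},\\
W_o&=\Acc\cup W_h.
\end{align*}
The program has no splits and does not mention $x,y,z$. So $W_o$ is
closed under its rules. Next, $uy\in W_g$ implies $uxz\in W_g$, and
$ux\in W_h$ implies $uy\in W_h$, and $W_h\subseteq W_g$. So $e$
satisfies $\theta_1$, $\theta_2$ and $\theta_3$. For $\theta_4$, let
$u\cdot\st{test}\in W_o$ and $u'\in W_g$. No accepted multiset contains
$\st{test}$, so $u\in W_h$ and $\sigma(u)\geq1$. Then
\[(uu')_z\leq\sigma(u)^2+\sigma(u')^2+\sigma(u')\leq\sigma(uu')^2,\]
so $uu'\in W_h$. Thus $e\in\sem{\Theta'}$ and $z\in\sem A$.

Call $F$ bounded if there is an integer $c\geq1$ such that
$u_z\leq(\sigma(u)+c)^2$ for all $u\in F$. The three sets above are
bounded with $c=1$. For a product we add the constants, and for $F/k$ we
add $\sigma(k)$. Finally $\omega^cF\subseteq W_h$. So this is a notion
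of boundedness, and the powers of $z$ are not bounded. By
Lemma~\ref{lem:notool}, there is no tool in \IMALL, and hence none in
\ILL.

For the modal logics, translate $\odot$ as $\otimes$, both of its
implications as $\lol$, $\Box X$ as $X$, and $\biat_aX$ as $X\with\one$.
Translate the atom that~\cite{PT} reserves for contradiction as $\one$.
By inspection, every rule of the four logics becomes a derivable rule of
\ILL. The translation fixes $A$, so a tool in any of them would give one
in \ILL.
\end{proof}

\begin{remark}
The implication from (c) to (a) in Theorem~\ref{thm:main} also fails in
these six logics. The same model shows that
$A=z\otimes\theta_1\otimes\theta_2$ has no tool for turning it into
$\one$. But with $U=x^n\lol g$ we have
\[U\otimes\bigl((h\lol g)\otimes(g\lol h)\bigr)^n\otimes A^{n^2}\vdash U,\]
where the help has size $O(n)$.
\end{remark}

\subsection{Contraction and batches}

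We finish by comparing tools with the two remedies of~\cite{PT}. A
warranty lets an artefact treat a batch of inputs, so one may ask
whether some size of batch works. The second item below is essentially
the argument of~\cite{LMSS}. It confirms the concern of~\cite{PT} about
contraction.

\begin{prop}\label{prop:batch}
The following are undecidable:
\begin{enumerate}
\item whether $A^n\vdash B^n$ for some $n\geq1$, in \ILL and in \MALL;
\item provability in \RSBIAT with contraction for the formulas
  $\biat_sX$.
\end{enumerate}
\end{prop}
\begin{proof}
Extend the program of a test machine by a token $z$, a state
$\st{init}$, and the clauses $\st{init}\,z\Rightarrow\st{init}$ and
$\st{init}\Rightarrow\st{test}$. Put
$A=(z\otimes\Theta^2)\with(\neg\st{init}\lol\one)$ and $B=\one$.

If the machine accepts, then $z^n,\Theta^{2n}\vdash\neg\st{init}$ for
large $n$, so $A^{n+1}\vdash\one$. With contraction we also have
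$\biat_s\Theta\vdash\neg\st{test}$.

If it does not accept, take the classical model with $W_o=\Acc$. There
$\neg\st{init}$ and $\neg\st{test}$ denote the empty set, so
$z\in\sem A$. But $\sem\one\subseteq W_o/\st{clean}$ contains no $z^n$
with $n\geq1$. Hence $A^n\not\vdash\one$. For the second item, let
$\sem{\biat_aX}$ be $\sem\one$ if $e\in\sem X$, and empty otherwise. Let
the atom for contradiction denote $\sem\one$. All rules of \RSBIAT and
contraction are then sound, and $\biat_s\Theta\vdash\neg\st{test}$
fails.
\end{proof}

\section{Conclusion}

We treated a reusable artefact as a formula that is returned after use.
In \MALL this gives an account of unlimited reuse with a semantics in
real prices and with a decision procedure, and the problem is
3EXPTIME-complete. Both the semantics and the upper bound come from the
layered structure of the inequalities that cut-free proofs impose. In
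the intuitionistic logics of~\cite{PT} the problem is undecidable,
because a change of goal may be needed arbitrarily rarely.

Our positive results cover the minimal non-normal modality. They do not
cover classical versions of the principles of agency or of the
sequential product, and we do not know whether decidability survives
these additions. We also do not know whether real prices characterise
the existence of tools in \IMALL, or how large the smallest tool can be
in \MALL.

\end{document}
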